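# An Unknown Attacker Forces a Logarithm: Matching Bounds for Policy Evaluation in Overloaded Two-Server Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhan and Jin bound the in-sample error of least-squares policy evaluation in a security game over shortest-queue routing. We determine how far a bound of this kind can be improved when it must hold for arbitrary features. Let $H=1/(1-\gamma)\ge2$ be the horizon and $r_{\max}$ the reward bound. Consider two servers whose buffer size and action costs equal $L$, with an arrival rate of at least a large constant times $L$ times the service rate. For $d\ge3$, $L\gtrsim Hd$ and $L\le n\le 2^L$ samples, we construct $d$ features that nearly represent the values of a family of stationary attackers. Nevertheless, every estimator has worst-case mean squared error $\Omega(r_{\max}^2H^3d\log(L/(Hd))/n)$. The attacker uses the queues as a Pólya urn. For three features, fixed $\gamma$ and $L=8n$, logarithmic overload already forces a logarithm. We also prove that, on any Markov chain with $K$ states, multi-step least squares has squared sampling error $O(r_{\max}^2H^3d\log K/n)$, with no mixing or eigenvalue assumption. The bounds match up to constants when $L\ge(Hd)^2$ and service is slow enough to make the projection error negligible.

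## I. Introduction

A defender who secures routing decisions must evaluate her strategy without knowing the attacker's. Zhan and Jin [1] study this task for the parallel-server game of [2]; a later paper [3] treats unbounded buffers. Theorem 1 of [1] states that, for $d$ features and a trajectory of length $n$, with probability $1-\delta$,
$$
\|Q-\hat Q\|_\sigma\le \frac{e_p}{\sqrt{1-\gamma^2}}+\gamma L^2r_{\max}H^3\sqrt{\frac{2d\log(2/\delta)}{n\nu}}+e_{sa}. \tag{1}
$$
Here $\|\cdot\|_\sigma$ is the root mean square along the trajectory, $e_p$ is the projection error, $\nu$ is the smallest eigenvalue of the sample Gram matrix, and $e_{sa}$ is a further sampling term. The argument uses only the number and the magnitude of the features. It follows the Markov-design analysis of Lazaric et al. [4], who asked whether $\nu$ can be removed.

In this paper, we find the best possible sampling term for bounds that hold for all features. Regression with a fixed design suggests a squared error proportional to $d/n$. We show that an unknown stationary attacker can force an additional logarithm on every estimator, even if everything else about the system is known.

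Several related results concern regression with an adaptive design. Self-normalized inequalities [5]–[7] reduce the dependence on $\nu$ to a logarithm. Lai and Wei [8] showed that least squares can suffer such a logarithm, and Chen et al. [9] ruled out nontrivial scale-invariant bounds for general adapted designs with $d\ge2$. The closest lower bounds are those of Khamaru et al. [10] and Lattimore [11]. In particular, [10] exhibits a $d\log n$ price of adaptivity for every estimator in Gaussian linear regression. In those works the designer may choose covariates from the entire past. Our attacker has one binary action and no memory beyond the queue lengths. For policy evaluation, minimax bounds are known for independent samples [12] and for mixing trajectories [13]. To our knowledge, none of this work identifies the logarithm for finite chains without mixing.

Our lower bound compares two priors that generate the same data, an idea also used in [10]. An attacker who flips a coin of uniformly random bias is indistinguishable from one who draws from a Pólya urn. In an overloaded system the two queues count attacked and unattacked jobs, so the urn is a stationary strategy. The squared difference between the two values decays like $1/t$ after $t$ draws, and the sum of these differences is the logarithm.

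Our contributions are:

1. A lower bound for every estimator in the heavily overloaded two-server game, in terms of $d,H,L,n$ jointly (Theorem 1). It implies that $\nu^{-1/2}$ cannot be replaced by $o(\sqrt{\log(1/\nu)})$ (Corollary 1).
2. A logarithmic lower bound for three features under only logarithmic overload (Theorem 2).
3. An upper bound for all finite chains in which $\log K$ replaces the eigenvalue, with no factor that grows with $n$ (Theorem 3). Corollary 2 gives the ranges in which the bounds match.

The lower bounds use features constructed for the purpose. They do not assert that the quadratic features of [1] incur the logarithm. The upper bound covers those features as well.

Section II sets up the model. Sections III and IV prove the lower bounds, and Section V proves the upper bound. Section VI concludes.

## II. Model formulation

### A. System and player models

There are $m$ servers with buffer size $L$, arrival rate $\lambda$ and service rate $\mu$. The state is $x\in\{0,\dots,L\}^m$, and $k_x$ is the number of busy servers. At each epoch the attacker picks $a\in\{0,1\}$ and the defender picks $b\in\{0,1\}$.

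With probability $\lambda/(\lambda+k_x\mu)$, a job then arrives. It goes to a longest queue if $(a,b)=(1,0)$, as the features of [1] presuppose, and to a shortest queue otherwise. Ties are broken uniformly, and a full queue rejects the job. With the remaining probability, a uniformly chosen busy server completes a job. The one-step reward is
$$
r(x,a,b)=\frac{\|x\|_1-c_aa+c_bb}{\lambda+k_x\mu},\qquad |r|\le r_{\max}:=\frac{\max\{mL+c_b,\;c_a\}}{\lambda}.
$$

### B. Markov security game

Under stationary strategies $(\alpha,\beta)$, the triples $X_k=(x_k,a_k,b_k)$ form a Markov chain on $K=4(L+1)^m$ states. The action value is
$$
q(X)=\mathbb E\Big[\sum_{k\ge1}\gamma^{k-1}r(X_k)\,\Big|\,X_1=X\Big].
$$
This is the target named in Theorem 1 of [1]. The operator used there also maximizes over the attacker's next action; we do not study the best-response value that it defines. Put
$$
H=\frac1{1-\gamma},\qquad q_{\max}=r_{\max}H,\qquad \ell=\lceil H\rceil,\qquad \kappa=\gamma^\ell\le \frac1e .
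$$
If $\gamma\ge1/2$, then $\kappa\ge1/8$.

### C. Function approximation

Given features $\phi(X)\in\mathbb R^d$, let $\Phi$ have rows $\phi(X_k)^\top$ and let $Q=(q(X_k))_{k\le n}$. Let $\hat\Pi$ be the orthogonal projection onto the column space of $\Phi$, and set
$$
\|y\|_\sigma^2=\|y\|_2^2/n,\qquad e_p=\|Q-\hat\Pi Q\|_\sigma .
$$
Let $\nu$ be the smallest positive eigenvalue of $\Phi^\top\Phi/n$, with $\nu=\infty$ if $\Phi=0$.

An *estimator* maps $X_1,\dots,X_n$ to any vector $\hat Q\in\mathbb R^n$. It may be randomized and may know everything except $\alpha$, including the function $r$. Holding times would add no information, because their law given the states does not involve $\alpha$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The constants $c_0$ and $c_1$ are absolute and sufficiently large.

## III. Lower bound for policy evaluation

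In this section and the next, $m=2$, $\gamma\ge1/2$, $c_a=c_b=L$, and the defender never defends. Thus $r_{\max}=3L/\lambda$. We write $\epsilon=2\mu/(\lambda+2\mu)$ for the departure probability when both servers are busy.

**Theorem 1.** *Suppose that $d\ge3$, $L\ge c_0Hd$, $\lambda\ge c_0L\mu$ and $L\le n\le2^L$. There are an initial state, $d$ features and a family $\mathcal A$ of stationary attacker strategies with the following properties.*

*(i) For every $\alpha\in\mathcal A$ and every sample path, $e_p\le4r_{\max}H^2\mu/\lambda$.*

*(ii) Every estimator satisfies*
$$
\sup_{\alpha\in\mathcal A}\mathbb E\|Q-\hat Q\|_\sigma^2\ge c\,\frac{r_{\max}^2H^3d}{n}\log\frac{L}{Hd}.
$$
*If $\mu=0$, the restriction $n\le 2^L$ is unnecessary.*

As $\mu\to0$, the projection error vanishes while the bound in (ii) stays fixed. Hence no constant in front of $e_p$ can absorb it. We first analyze the *service-free game* $\mu=0$, whose action value we denote by $q^0$.

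### A. Coin and urn attackers

Let
$$
D=\lfloor(d-1)/2\rfloor,\qquad T=\lfloor L/(16D\ell)\rfloor,\qquad N=2DT\ell\le L/8 .
$$
Start at $\bar x=(\lceil L/2\rceil,1)$. During the first $N$ steps of the service-free game, attacked jobs join server 1, other jobs join server 2, and none is rejected. So in the state $x=\bar x+(y,y')$, the numbers $y$ and $y'$ count attacked and unattacked jobs.

Divide these steps into $D$ *blocks*, each consisting of $2T$ *rounds* of $\ell$ steps. At the start of a round, the attacker draws a bit and plays it throughout the round. Each block $j$ is either a *coin* with bias $u_j\in[0,1]$ or an *urn*. Suppose that $t$ bits have been drawn in block $j$ and that $s$ of them are ones. The next bit is one with probability
$$
\begin{cases}
u_j & \text{if } t<T \text{ and the block is a coin},\\
(s+1)/(t+2) & \text{if } t<T \text{ and the block is an urn},\\
(T-s)/(2T-t) & \text{if } T\le t<2T .
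\end{cases}
$$
The last line is sampling without replacement. It makes every block contain exactly $T$ ones, so after $N$ steps the state is always $x^{\rm end}=\bar x+DT\ell\,(1,1)$.

This rule depends only on the state. At the start of a round,
$$
(y,y')=\ell\,\big((j-1)T+s,\ (j-1)T+t-s\big),
$$
which determines $(j,t,s)$. Inside a round, exactly one of $y,y'$ is not a multiple of $\ell$, and this identifies the current bit.

Let $G$ be the set of states that can occur, for some choice of blocks, before $x^{\rm end}$ is reached. All $x\in G$ have $\|x\|_1\le3L/4$. Outside $G$, the attacker never attacks. This defines a stationary strategy $\alpha_\vartheta$ for each list $\vartheta$ of block types and biases. Let $\mathcal A$ be the family of these strategies.

### B. Construction of the features

**Lemma 1.** *There are functions $f,g_j,h_j$ on the triples, independent of $\vartheta$, such that*
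$$
q^0_\vartheta=f+\sum_{j\text{ coin}}u_jg_j+\sum_{j\text{ urn}}h_j. \tag{2}
$$
*Suppose that $X$ occurs in round $t$ of block $j$, where $1\le t<T$, and that $s$ of the first $t$ bits of this block are ones. Then*
$$
h_j(X)=\frac{s+1}{t+2}\,g_j(X),\qquad |g_j(X)|\ge \frac{q_{\max}}{32}.
$$

*Proof.* From a state in $G$, the total $\|x\|_1$ grows by one per step until $x^{\rm end}$ is reached. The path never returns to $G$ afterwards. So $\vartheta$ affects the state value only through the expected attack costs of the undrawn bits.

Suppose that $t<T$ bits of block $j$ have been drawn, with $s$ ones; for a future block, $t=s=0$. Put $p=u_j$ for a coin and $p=(s+1)/(t+2)$ for an urn. Each undrawn bit among the first $T$ has conditional mean $p$, because the urn proportion is a martingale. Each of the last $T$ bits therefore has conditional mean
$$
\frac{T-s-(T-t)p}{T}.
$$
Both means are affine in $p$, with the same coefficients for coin and urn. Once $t\ge T$, the remaining bits of the block do not depend on $\vartheta$. Hence the state value has the form (2) on $G$.

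Outside $G$, the dynamics do not depend on $\vartheta$ until $G$ is hit. So the state value there is a fixed affine function of its restriction to $G$. The action value is in turn a fixed affine function of the state value. This proves (2) and the formula for $h_j(X)$.

Let the next round begin $i_0\in\{1,\dots,\ell\}$ steps after $X$. Its total discount weight is $w=\gamma^{i_0}(1-\kappa)H$, and each later round has $\kappa$ times the weight of its predecessor. Thus
$$
|g_j(X)|=\frac{Lw}{\lambda}\left[\sum_{i=0}^{T-t-1}\kappa^i-\frac{T-t}{T}\sum_{i=T-t}^{2T-t-1}\kappa^i\right]
\ge\frac{Lw}{\lambda}\cdot\frac{1-2\kappa}{1-\kappa}
\ge\frac{q_{\max}}3\,\kappa(1-2\kappa).
$$
Finally, $\kappa(1-2\kappa)\ge3/32$ on $[1/8,1/e]$. ∎

We take the $2D+1\le d$ functions $f,g_j,h_j$ as features, padded with zeros if necessary.

### C. Estimation error without service

Draw independent uniform $u_j\in[0,1]$ and independent fair bits $\xi_j$. Let block $j$ be the coin $u_j$ if $\xi_j=1$, and an urn otherwise.

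**Lemma 2.** *Under this prior, every estimator in the service-free game satisfies*
$$
\mathbb E\sum_{k=1}^N\big(\hat Q_k-q^0_\vartheta(X_k)\big)^2\ge c\,q_{\max}^2Hd\log\frac L{Hd}.
$$

*Proof.* An urn gives a sequence of $t$ bits with $s$ ones the probability
$$
\frac{s!\,(t-s)!}{(t+1)!}=\int_0^1u^s(1-u)^{t-s}\,du .
$$
We can therefore generate the joint law of $\vartheta$ and the data as follows. Run *every* block with its coin $u_j$, and draw $\xi$ independently afterwards. When $\xi_j=0$, the bias $u_j$ is not part of $\vartheta$, and integrating it out gives the urn.

In this coupling, $\xi$ is independent of $u$ and the data. By (2), the conditional variance of $q^0_\vartheta(X_k)$ given $u$ and the data is
$$
\frac14\sum_j\big(u_jg_j(X_k)-h_j(X_k)\big)^2 .
$$
This is a lower bound on the conditional squared error of any estimator.

After $t$ flips, $(s+1)/(t+2)$ is the posterior mean of $u_j$. Its mean squared error is $1/(6(t+2))$. Each round has $\ell$ steps, so Lemma 1 bounds the total error below by
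$$
\frac14\Big(\frac{q_{\max}}{32}\Big)^2\ell D\sum_{t=1}^{T-1}\frac1{6(t+2)}\ge c\,q_{\max}^2\,\ell D\log\frac{T+2}3 .
$$
Now use $\ell\ge H$, $D\ge d/4$, $T\ge L/(32Hd)$ and $L\ge c_0Hd$. ∎

### D. Restoring service

*Proof of Theorem 1.* The transition kernels with and without service differ by at most $\epsilon$ in total variation. The rewards differ by at most $\epsilon r_{\max}$. The Bellman equations give
$$
\|q_\vartheta-q_\vartheta^0\|_\infty\le H(\epsilon r_{\max}+2\gamma\epsilon q_{\max})\le4Hq_{\max}\mu/\lambda. \tag{3}
$$
Together with (2), this proves (i).

Let $\mathcal E$ be the event that the first $L$ transitions are arrivals and that $x_k\notin G$ for $N<k\le n$. The first requirement has probability $(1-\epsilon)^L\ge1/2$, whatever the actions. It leads to a state with $\|x\|_1\ge3L/2$.

Outside $G$, a job is rejected only when $\|x\|_1=2L$. Since $\epsilon\le1/3$, the process $Z_k=2^{-\|x_k\|_1}$ satisfies $\mathbb E[Z_{k+1}\mid x_k]\le Z_k+2^{-2L}$ there. Stop the process when it enters $G$, where $Z\ge2^{-3L/4}$. By Markov's inequality, the probability of a return by time $n$ is at most
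$$
2^{3L/4}\big(2^{-3L/2}+n2^{-2L}\big)\le\tfrac12 .
$$
Hence $\Pr(\mathcal E)\ge1/4$. If $\mu=0$, then $\Pr(\mathcal E)=1$ for every $n$.

On $\mathcal E$, the path passes through $x^{\rm end}$ and then uses only transitions that do not depend on $\vartheta$. So, conditionally on $\mathcal E$:

- $\vartheta$ has its prior law;
- $X_1,\dots,X_N$ have their service-free law given $\vartheta$;
- the later samples are independent of both.

The later samples thus act only as randomization, and Lemma 2 applies. Using (3) and $(y+z)^2\ge y^2/2-z^2$, we obtain
$$
n\,\mathbb E\|Q-\hat Q\|_\sigma^2\ge\frac14\Big[\frac c2\,q_{\max}^2Hd\log\frac L{Hd}-N\big(4Hq_{\max}\mu/\lambda\big)^2\Big].
$$
The subtracted term is at most $16Hq_{\max}^2/c_0^2$, because $N\le L$, $H\le L$ and $\mu/\lambda\le1/(c_0L)$. It is absorbed when $c_0$ is large. The supremum over $\mathcal A$ is at least the prior average, which proves (ii). ∎

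### E. Dependence on the Gram eigenvalue

**Corollary 1.** *Fix $\gamma=1/2$, a constant $A$ and a nonincreasing function $\psi\ge0$. Suppose that, for every two-server game, every $n$ and every three features with values in $[-1,1]$, some estimator satisfies*
$$
\Pr\Big(\|Q-\hat Q\|_\sigma\le Ae_p+r_{\max}\psi(\nu)\sqrt{\log(2/\delta)/n}\Big)\ge1-\delta
$$
*for all stationary $\alpha$ and all $\delta\in(0,1)$. Then $\psi(\nu)\ge c\sqrt{\log(1/\nu)}$ for all sufficiently small $\nu$.*

*Proof.* Apply Theorem 1 with $d=3$, $L=n$ and $\lambda=c_0n\mu$. There is a single block. As features, take $q^0_\vartheta/q_{\max}$ for the coin $0$, the coin $1$ and the urn, each rounded toward zero to a multiple of $1/n$. By (2), every $q^0_\vartheta/q_{\max}$ is a convex combination of the unrounded features. Hence (3) gives $e_p\le Cr_{\max}/n$.

The matrix $n^2\Phi^\top\Phi$ has integer entries and trace at most $3n^3$. The product of its positive eigenvalues is a positive integer, so $\nu\ge1/(9n^9)$. Integrating the assumed tail bound yields
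$$
\mathbb E\|Q-\hat Q\|_\sigma^2\le Cr_{\max}^2\left(\frac{A^2}{n^2}+\frac{\psi(1/(9n^9))^2}{n}\right).
$$
Part (ii) of Theorem 1 does not involve the features. It therefore forces $\psi(1/(9n^9))^2\ge c\log n$ for large $n$. Monotonicity of $\psi$ completes the proof. ∎

## IV. Lower bound under logarithmic overload

The previous proof conditions on an initial period without departures. We now let departures corrupt the counts, and show that the logarithm survives.

**Theorem 2.** *Suppose that $L=8n$, $\gamma^n\sqrt n\le1/c_0$ and $\lambda\ge c_0\mu\log(n+1)$. There are an initial state, three features and a family of stationary attackers for which $e_p\le q_{\max}\gamma^n$ on every sample path, while every estimator satisfies*
$$
\sup_\alpha\mathbb E\|Q-\hat Q\|_\sigma^2\ge c\,\frac{r_{\max}^2H^2\log(n+1)}n .
$$

### A. An approximate urn

Start at $\bar x=(6n,2n)$. In every state within $2n-1$ steps of $\bar x$, both servers are busy, neither is full, and server 1 is longer. We may assume that $\epsilon\le1/8$.

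The family consists of the constant attack probabilities $u\in[0,1]$ and one further strategy $\alpha_*$. Let $[\,\cdot\,]$ denote clipping to $[\eta,1-\eta]$, where $\eta=1/64$. At $x=\bar x+(y,y')$, define
$$
\hat z=\frac{y-y'}{1-\epsilon},\qquad \hat t=\frac{\max\{0,y+y'\}}{1-2\epsilon},\qquad \alpha_*(1\mid x)=\Big[\frac12+\frac{\hat z}{2(\hat t+2)}\Big].
$$
Let $P_*$ be the law of the sample under $\alpha_*$. Let $P_{\rm mix}$ be its law under a uniformly random constant $u$.

**Lemma 3.** *The total variation distance between $P_{\rm mix}$ and $P_*$ is at most $1/4$.*

*Proof.* Put $z_t=\sum_{k\le t}(2a_k-1)$. Under $P_{\rm mix}$, the conditional probability of $a_{t+1}=1$ is the posterior mean
$$
\pi_t=\frac12+\frac{z_t}{2(t+2)} .
$$
Let $P'$ be the law obtained by using $[\pi_t]$ instead. At the first time that $\pi_t<\eta$, the posterior probability of $u<2\eta$ is at least $1/2$. So such a time exists with probability at most $4\eta$. By symmetry, $P_{\rm mix}$ and $P'$ are within $8\eta=1/8$ in total variation.

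Evaluate $\hat z$ and $\hat t$ at $x_{t+1}$. Under $P'$, both $\hat z-z_t$ and $(y+y')/(1-2\epsilon)-t$ are martingales starting at zero. Their increments have variances $(1-\epsilon)^{-2}-1\le3\epsilon$ and $(1-2\epsilon)^{-2}-1\le8\epsilon$. Taking a positive part only reduces the distance to $t$. Hence
$$
W_t:=|\hat z-z_t|+|\hat t-t|\quad\text{satisfies}\quad \mathbb E'W_t^2\le22\epsilon t .
$$

We claim that $|\alpha_*(1\mid x_{t+1})-[\pi_t]|\le2W_t/(t+2)$. If $\hat t+2<(t+2)/2$, the right side exceeds one. Otherwise the claim follows from $|z_t|\le t$ and the identity
$$
\frac{\hat z}{\hat t+2}-\frac{z_t}{t+2}=\frac{(\hat z-z_t)-\frac{z_t}{t+2}(\hat t-t)}{\hat t+2}.
$$
The chain rule and the $\chi^2$ bound on Bernoulli divergences now give
$$
\mathrm{KL}(P'\|P_*)\le\frac1{\eta(1-\eta)}\sum_{t=0}^{n-1}\frac{88\epsilon}{t+2}\le C\epsilon\log(n+1).
$$
For large $c_0$, Pinsker's inequality bounds the distance between $P'$ and $P_*$ by $1/8$. ∎

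### B. Separation of the values

*Proof of Theorem 2.* For $n$ steps after any sampled triple $X$, the expected queue total does not depend on the attacker. Truncating the value after those steps gives
$$
\big|q_\alpha(X)-f(X)+\Gamma p_\alpha(X)\big|\le q_{\max}\gamma^n,\qquad
\Gamma=\frac{L}{\lambda+2\mu}\sum_{i=1}^n\gamma^i\ge\frac{q_{\max}}{16}.
$$
Here $f$ is independent of $\alpha$, and $p_\alpha(X)$ is the discount-weighted average of the next $n$ expected attack actions. For a constant attacker, $p_\alpha=u$. Write $p_*$ and $q_*$ for the functions belonging to $\alpha_*$. The features $f,1,p_*$ give the stated bound on $e_p$.

Under $P_{\rm mix}$, the number $s$ of attacks among $X_1,\dots,X_k$ is uniform on $\{0,\dots,k\}$. The posterior density of $u$ is $(k+1)\binom ks u^s(1-u)^{k-s}$. Stirling's bounds give
$$
\sum_{s=0}^k\max_u\binom ks u^s(1-u)^{k-s}\le2+\sum_{s=1}^{k-1}\sqrt{\frac k{2\pi s(k-s)}}\le4\sqrt k .
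$$
Consequently, $P_{\rm mix}\big(|u-p_*(X_k)|\le1/(32\sqrt k)\big)\le1/4$. Put $\Delta_k=q_{\max}/(512\sqrt k)$. With $P_{\rm mix}$-probability at least $3/4$,
$$
|q_u(X_k)-q_*(X_k)|\ge\Delta_k-2q_{\max}\gamma^n\ge\Delta_k/2 .
$$

Let $E_k$ be the event $|\hat Q_k-q_*(X_k)|\le\Delta_k/4$. If $P_*(E_k)\le3/4$, the mean squared error of $\hat Q_k$ under $P_*$ is at least $\Delta_k^2/64$. Otherwise, Lemma 3 gives $P_{\rm mix}(E_k)\ge1/2$. Then $|\hat Q_k-q_u(X_k)|\ge\Delta_k/4$ with probability at least $1/4$, and the same bound holds under $P_{\rm mix}$.

Summing over $k$, one of the two risks is at least $\sum_k\Delta_k^2/(128n)\ge c\,q_{\max}^2\log(n+1)/n$. ∎

## V. Matching upper bound

We use a multi-step version of pathwise least squares [4], [13]. For $y\in\mathbb R^n$, define
$$
(\hat Ty)_k=\sum_{j=0}^{\ell-1}\gamma^jr(X_{k+j})+\kappa y_{k+\ell}\quad\text{for } k\le n-\ell,
$$
and $(\hat Ty)_k=0$ otherwise. A shift does not increase the Euclidean norm, so $\hat\Pi\hat T$ is a $\kappa$-contraction. Let $\hat Q$ be its fixed point. Computing it requires no knowledge of $\alpha$.

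**Theorem 3.** *Consider any time-homogeneous Markov chain on at most $K$ states, $K\ge2$, with any initial law and with $|r|\le r_{\max}$. Let the $d$ features be bounded in absolute value by $B>0$. With probability at least $1-\delta$,*
$$
\|Q-\hat Q\|_\sigma\le1.08\,e_p+Cr_{\max}\sqrt{\frac{H^3}{n}\Big(d\log\min\Big\{K,\,2+\frac{B^2}\nu\Big\}+\log\frac1\delta\Big)}.
$$

The branch involving $\nu$ follows by standard arguments [5]–[7]. The new part is the branch involving $K$.

We use Theorem 1 of [5]. Let $\psi_k$ be $\mathcal F_k$-measurable vectors. Let $\zeta_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $|\zeta_k|\le R$. Put $S=\sum_k\zeta_k\psi_k$ and $V=\sum_k\psi_k\psi_k^\top$. For any fixed $\Sigma\succ0$, with probability at least $1-\delta$,
$$
S^\top(V+\Sigma)^{-1}S\le R^2\big(\log\det(I+\Sigma^{-1}V)+2\log(1/\delta)\big). \tag{4}
$$

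### A. Visit counts

Let $N_i$ be the number of visits to state $i$ among $X_1,\dots,X_n$. Let $\bar N_i$ be its expectation when $X_1=i$.

**Lemma 4.** *For $0<\omega\le1/2$,*
$$
\Pr\big(N_i>0\ \text{and}\ N_i\notin[\omega^2\bar N_i/2,\ \bar N_i/\omega]\big)\le(2K+2)\omega .
$$

*Proof.* Since $\mathbb EN_i\le\bar N_i$, the upper limit fails with probability at most $\omega$.

Let $\tau$ be the time of the first visit to $i$. Norris, Peres and Zhai [14] showed that $\Pr(\tau=t)\le K/t$. Indeed, $\Pr(\tau=t)\le\sum_z\Pr(\tau=s\mid X_1=z)$ for each $1\le s\le t$, and one sums over $s$. Thus $M=n-\tau+1$ lies in $[1,\omega n)$ with probability at most $2K\omega$.

Condition on $\tau$, with $M\ge\omega n$. Let $g(M)$ be the expected number of visits to $i$ in $M$ epochs starting from $i$. This function is nondecreasing and subadditive, so $g(M)\ge\bar N_i/\lceil n/M\rceil\ge\omega\bar N_i/2$.

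The event $N_i>k$ says that $k$ independent return times sum to at most $M-1$. Hence $\Pr(N_i>jk\mid\tau)\le\Pr(N_i>k\mid\tau)^j$ for positive integers $j,k$. Summing these tails gives
$$
\Pr(N_i\le k\mid\tau)\le k/g(M),
$$
and this extends to real $k\ge0$. Take $k=\omega g(M)$. ∎

### B. Regression with Markov design

**Lemma 5.** *Let the chain be adapted to $(\mathcal F_k)$, and let $\zeta$ be as in (4). For arbitrary features, with probability at least $1-\delta$,*
$$
\|\hat\Pi\zeta\|_2^2\le CR^2\big(d\log K+\log(1/\delta)\big).
$$

*Proof.* The feature space has dimension at most $K$, so assume that $d\le K$. Apply Lemma 4 to every state with $\omega=\delta/(8K^2)$. We obtain deterministic dyadic grids $\mathcal W_i$, each of size at most $J=C\log(K/\delta)$, with the following property. With probability at least $1-\delta/2$, every visited state has $w_i\le N_i\le2w_i$ for some $w_i\in\mathcal W_i$.

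A *code* is a set $\mathcal I$ of states with linearly independent feature vectors, together with weights $w_i\in\mathcal W_i$ for $i\in\mathcal I$. There are at most $(KJ+1)^d$ codes. For each code, let $\psi(X)$ be the coordinates of $\phi(X)$ in the basis $(\sqrt{w_i}\,\phi(i))_{i\in\mathcal I}$. If $\phi(X)$ is outside the span of this basis, put $\psi(X)=0$. Apply (4) with $\Sigma=I$ to all codes, with total failure probability $\delta/2$.

Let the visited features have rank $\varrho\ge1$; rank zero is trivial. Choose $\varrho$ visited states that maximize the volume spanned by the vectors $\sqrt{N_i}\,\phi(i)$, as for a barycentric spanner [15]. Give them the weights found above. For this code,
$$
V\succeq\operatorname{diag}(N_i/w_i)_{i\in\mathcal I}\succeq I .
$$
By the Cauchy–Binet formula and maximality,
$$
\det V\le\binom K\varrho\prod_{i\in\mathcal I}\frac{N_i}{w_i}\le(2K)^\varrho .
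$$
All visited features lie in the span of the code, and $V+I\preceq2V$. Therefore
$$
\|\hat\Pi\zeta\|_2^2=S^\top V^{-1}S\le2R^2\big(d\log(4K)+2d\log(KJ+1)+2\log(2/\delta)\big).
$$
Finally, $d\log J\le d\log d+J\le d\log K+J$. ∎

### C. Decomposition

*Proof of Theorem 3.* Put $e_s=\|\hat\Pi(\hat TQ-Q)\|_\sigma$. As in [4], orthogonality and contraction give
$$
\|Q-\hat Q\|_\sigma^2\le e_p^2+(\kappa\|Q-\hat Q\|_\sigma+e_s)^2 .
$$
It follows that
$$
\|Q-\hat Q\|_\sigma\le\frac{e_p}{\sqrt{1-\kappa^2}}+\frac{e_s}{1-\kappa}\le1.08\,e_p+2e_s .
$$

The last $\ell$ coordinates of $\hat TQ-Q$ have squared Euclidean norm at most $\ell q_{\max}^2$. Let $\zeta$ be $\hat TQ-Q$ with those coordinates set to zero. Split the other indices by their residue $h$ modulo $\ell$. Each class has at most $n/\ell$ indices. Along a class, the states form a homogeneous chain, and the $\zeta_k$ are martingale differences bounded by $2q_{\max}$. Let $S_h$ and $V_h$ be the corresponding sums for the features $\phi$.

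We need two elementary facts.

- If $M_h\succeq0$ and $S_h$ lies in the range of $M_h$, then
$$
\Big(\sum_hS_h\Big)^\top\Big(\sum_hM_h\Big)^+\Big(\sum_hS_h\Big)\le\sum_hS_h^\top M_h^+S_h .
$$
This follows from $S^\top M^+S=\sup_\theta(2\theta^\top S-\theta^\top M\theta)$.
- If $\Pr(Y_h>y+t)\le e^{-t}$ for all $h$ and $t>0$, then $\mathbb Ee^{(Y_h-y)/2}\le2$. By Jensen's and Markov's inequalities, the average of the $Y_h$ is at most $y+2\log(2/\delta)$ with probability at least $1-\delta$.

Apply these facts with $M_h=V_h$, together with Lemma 5 and $\sum_hV_h\preceq\Phi^\top\Phi$. With probability at least $1-\delta/2$,
$$
\|\hat\Pi\zeta\|_2^2\le C\ell q_{\max}^2\big(d\log K+\log(1/\delta)\big).
$$

For the other branch, let $\Sigma_i=2^{-i}B^2(n/\ell)I$ for integers $i\ge0$. Then $\log\det(I+\Sigma_i^{-1}V_h)\le d\log(1+2^i)$. Apply (4) and the two facts with $M_h=V_h+\Sigma_i$, allowing failure probability $\delta2^{-i-2}$ for each $i$.

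Choose the least $i$ with $2^{-i}B^2\le\nu$. We have $\sum_hM_h\preceq\Phi^\top\Phi+n\nu I$, and the right side is at most $2\Phi^\top\Phi$ on the range of $\Phi^\top$. Hence, with probability at least $1-\delta/2$,
$$
\|\hat\Pi\zeta\|_2^2\le C\ell q_{\max}^2\big(d\log(2+B^2/\nu)+\log(1/\delta)\big).
$$
Since $\ell q_{\max}^2\le2r_{\max}^2H^3$, the theorem follows. ∎

### D. Discussion

Compared with (1), Theorem 3 replaces $H^3$ by $H^{3/2}$ and replaces $L^2/\sqrt\nu$ by the square root of a logarithm. Corollary 1 shows that this dependence on $\nu$ is optimal in order. The dependence on the other parameters is optimal in the following sense.

**Corollary 2.** *Let $\gamma\ge1/2$ and $d\ge3$.*

*(a) In the setting of Theorem 1, suppose also that $L\ge(Hd)^2$ and $\lambda\ge\mu\sqrt{Hn}$. The minimax mean squared error over $\mathcal A$ is $\Theta(r_{\max}^2H^3d\log L/n)$.*

*(b) Let $K\ge c_1(Hd)^4$ and $n\ge\sqrt K$. Consider all chains on at most $K$ states, with $|r|\le r_{\max}$, whose value lies exactly in the span of $d$ given features. For the worst features, the minimax mean squared error is $\Theta(r_{\max}^2H^3d\log K/n)$.*

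*Proof.* For the upper bounds, integrate the tail in Theorem 3. In (a), $K=4(L+1)^2$ and $e_p^2\le16r_{\max}^2H^3/n$. In (b), $e_p=0$.

For the lower bound in (a), use Theorem 1 and $\log(L/(Hd))\ge\frac12\log L$. For (b), use Theorem 1 with $\mu=0$, $L=\lfloor\sqrt K/2\rfloor-1$ and $\lambda=3L/r_{\max}$. For large $c_1$, we have $L/(Hd)\ge\max\{c_0,K^{1/4}\}$. ∎

Likewise, for fixed $\gamma$ and large $n$, Theorem 3 matches Theorem 2 up to a constant factor.

## VI. Conclusion and future work

For arbitrary features, and in the ranges of Corollary 2, the optimal sampling term is $r_{\max}\sqrt{H^3d\log K/n}$. The overloaded two-server game is therefore as hard to evaluate as any Markov chain of the same size, even when only the attacker's strategy is unknown.

Three questions remain open. Our lower bounds need overload, and we do not know whether the logarithm persists in a stable system with known rates. For many servers, the upper bound contains $\log K\asymp m\log(L+1)$, and we have not shown that the factor $m$ is necessary in the game. Finally, our results concern the evaluation of a fixed strategy pair, and we make no claim about the convergence of minimax policy iteration.
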